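# A Short Proof of the White–Zhou Theorems on Regularized Output Least Squares Estimators

Claude

*Autonomous unpublished manuscript*

Short proofs are given of the theorems of White and Zhou on the estimation of an elliptic diffusion coefficient. The set of optimal estimators is upper semicontinuous with respect to the data, weakly for a general coercive regularization and in norm for $W^{2,2}$ regularization in dimension at most three. In the latter case it is finite and locally Lipschitz stable if the Hessian is coercive at every estimator. It is a single point if the full norm is penalized and one estimator has a small enough residual. No Lagrange multipliers, elliptic regularity, or perturbation theorems are used. We also show that the hypotheses of the original uniqueness theorem cannot be met, whereas ours can.

## 1. INTRODUCTION AND PRELIMINARIES

We consider how a least squares estimate of a diffusion coefficient responds to changes in the data. Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain. We write $\|\cdot\|$ for the $L^2$-norm and $\|\cdot\|_2$ for the $W^{2,2}$-norm. The space $V=W_0^{1,2}$ is normed by $\|\nabla\varphi\|$, and $\|\cdot\|_{-1}$ is the dual norm on $W^{-1,2}$. Fix $\mu_0>0$. For $a\in L^\infty$ with $a\ge\mu_0$ and $g\in W^{-1,2}$, let $T_ag\in V$ be the solution of

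$$\int_\Omega a\,\nabla (T_ag)\cdot\nabla\varphi\,dx=\langle g,\varphi\rangle\qquad\text{for all }\varphi\in V. \tag{1.1}$$

The state is $u_a=T_af$, where $f\in W^{-1,2}$ is fixed. It is observed through a linear map $C$ from $V$ to a separable Hilbert space $Z$, with $\|C\varphi\|_Z\le\gamma\|\nabla\varphi\|$. Given $\beta>0$ and data $z\in Z$, the set $Q(z)$ of optimal estimators consists of the minimizers of

$$J(a,z)=\|Cu_a-z\|_Z^2+\beta N(a) \tag{1.2}$$

over an admissible set $Q_{ad}$.

The main result of White and Zhou [11] is stated as a series of theorems, which assert three things about $z\mapsto Q(z)$: upper semicontinuity, finiteness with Hölder stability, and uniqueness. We treat all three. For the statements in the norm topology, [11] constructs Kuhn–Tucker multipliers and obtains compactness from the regularity theory of a fourth-order boundary value problem. This requires a $C^4$ boundary and a bound on the multipliers. Stability then comes from a theorem of Alt [2], as in Colonius and Kunisch [4].

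A shorter route can be assembled from other work. Compactness follows from the stability argument for Tikhonov regularization [5, 9]. Once $J$ is shown to be twice continuously differentiable, second-order sufficiency and perturbation theory give Lipschitz estimates [3, 7]. We keep the first step and replace all of the second by one exact identity, Lemma 3.1. Its remainder and the Hessian are the same expression, evaluated at a difference of states and at the linearized state, respectively. The first-order condition, finiteness, stability, and uniqueness are all read off from it.

Exact expansions are not new. The closest work is that of Ito and Jin [6, Lemmas 2.1 and 2.3], who obtain a Lipschitz estimate from an assumed global coercivity of the remainder; see also [8]. Our Theorem 4.1(i) is their argument with explicit constants. Expansions using an adjoint state serve to prove global optimality in [1], and they appear for control in the coefficients in [10]. The contributions here are the reduction of the theorems of [11] to this device, with fewer hypotheses, and the observation in Theorem 4.2(ii).

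Section 2 proves upper semicontinuity and compactness [11, Theorems 2.4, 3.6, 3.10]. Section 3 proves finiteness and stability for $W^{2,2}$ regularization under a coercivity condition [11, Theorems 3.19, 3.28, 3.30], with exponent $1$ in place of $1/2$. One misprint in that condition is corrected (Remark 3.5). Section 4 treats uniqueness and the optimality system when the full norm is penalized [11, Theorems 4.6, 4.7].

Our general assumption is the following.

(W) $Q$ is a Hilbert space compactly embedded in $L^2$. The set $Q_{ad}\subset\{a\in Q: a\ge\mu_0\}$ is nonempty and weakly closed. The functional $N:Q\to[0,\infty)$ is weakly lower semicontinuous, and each set $\{a\in Q_{ad}:N(a)\le t\}$ is bounded in $Q$ and in $L^\infty$.

This includes the setting of [11, Section 2]. For the stronger results we take $n\le3$, $Q=W^{2,2}$, and $Q_{ad}=\{a\in Q:\mu_0\le a\le\mu_1\}$, with one of two penalties:

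(S1) $N(a)=\|\nabla a\|^2+\sum_{i,j}\|a_{x_ix_j}\|^2$ and $\mu_0<\mu_1<\infty$;

(S2) $N(a)=\|a\|_2^2$ and $\mu_0<\mu_1\le\infty$.

In these cases $N(\cdot,\cdot)$ denotes the associated symmetric bilinear form. The space $Q$ embeds compactly in $L^\infty$, say with $\|h\|_{L^\infty}\le\kappa_1\|h\|_2$, and (W) holds.

The following energy estimate will be used throughout.

**LEMMA 1.1.** *For $a,b\in L^\infty$ with $a,b\ge\mu_0$ and $g,g'\in W^{-1,2}$,*

$$\mu_0\|\nabla(T_bg'-T_ag)\|\le\|g'-g\|_{-1}+\|(b-a)\nabla T_ag\|. \tag{1.3}$$

*In particular, $\mu_0\|\nabla T_bg'\|\le\|g'\|_{-1}$. If $a_k\ge\mu_0$ is bounded in $L^\infty$ and $a_k\to a$ in $L^2$, then $u_{a_k}\to u_a$ in $V$.*

*Proof.* The function $y=T_bg'-T_ag$ satisfies

$$\int_\Omega b|\nabla y|^2dx=\langle g'-g,y\rangle-\int_\Omega(b-a)\nabla T_ag\cdot\nabla y\,dx,$$

which gives (1.3). For the last assertion, $\|(a_k-a)\nabla u_a\|\to0$ by dominated convergence, since $a_k\to a$ in measure. ∎

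## 2. CONTINUITY IN THE WEAK AND NORM TOPOLOGIES

We use the argument of [5, 9]. Cancelling $\|z\|_Z^2$ from (1.2) allows the data to converge only weakly.

**LEMMA 2.1.** *Assume* (W). *Let $z_k\rightharpoonup z$ in $Z$, and let $a_k\in Q_{ad}$ satisfy*

$$J(a_k,z_k)\le J(b,z_k)+1/k\qquad\text{for all }b\in Q_{ad}. \tag{2.1}$$

*Then a subsequence of $\{a_k\}$ converges weakly in $Q$ to an element of $Q(z)$. Under* (S1) *or* (S2) *it converges in norm.*

*Proof.* Fixing $b$ in (2.1) bounds $N(a_k)$. Hence, along a subsequence, $a_k\rightharpoonup a\in Q_{ad}$ and $a_k\to a$ in $L^2$. By Lemma 1.1, $Cu_{a_k}\to Cu_a$ in norm. Put $I(b)=\|Cu_b\|_Z^2-2(Cu_b,z)_Z$. Cancelling $\|z_k\|_Z^2$ in (2.1) and passing to the limit gives

$$I(a)+\beta\limsup N(a_k)\le I(b)+\beta N(b)\qquad\text{for all }b\in Q_{ad}.$$

Since $N(a)\le\liminf N(a_k)$, we have $a\in Q(z)$, and the choice $b=a$ shows that $N(a_k)\to N(a)$. Under (S1) or (S2) it follows that

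$$N(a_k-a)=N(a_k)-2N(a_k,a)+N(a)\to0.$$

Together with convergence in $L^2$, this gives $\|a_k-a\|_2\to0$. ∎

Let $B$ be any bounded subset of $Z$ with its weak topology, which is metrizable. A set-valued map $F$ on $B$ is *upper semicontinuous* if, for each $z\in B$ and each open set $O\supset F(z)$, one has $F(z')\subset O$ for all $z'$ near $z$.

**THEOREM 2.2.** *Under* (W), *each $Q(z)$ is nonempty and compact, and $z\mapsto Q(z)$ is upper semicontinuous on $B$, for the weak topology of $Q$. Under* (S1) *or* (S2) *the same holds for the norm topology of $Q$.*

*Proof.* Lemma 2.1 with $z_k=z$ gives existence and sequential compactness, hence compactness (by the Eberlein–Šmulian theorem in the weak case). If upper semicontinuity failed, there would be an open set $O\supset Q(z)$, data $z_k\rightharpoonup z$, and $a_k\in Q(z_k)\setminus O$. By Lemma 2.1 a subsequence would converge to a point of $O$, a contradiction. ∎

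*Remark* 2.3. In [11] the data range over a ball of a Hilbert space $Z_0$ compactly embedded in $Z$. The inclusion of this ball in $Z$ is bounded and weakly continuous, so Theorem 2.2 contains [11, Theorems 2.4, 3.6, 3.10].

## 3. FINITENESS AND STABILITY OF $Q(z)$

Assume (S1) or (S2), and set

$$U=\frac{\|f\|_{-1}}{\mu_0},\qquad L=\frac{\kappa_1U}{\mu_0},\qquad K=\frac{\gamma\kappa_1L}{\mu_0}=\frac{\gamma\kappa_1^2\|f\|_{-1}}{\mu_0^3}.$$

To $a\in Q_{ad}$ and $z\in Z$ we attach the residual $r=Cu_a-z$ and the adjoint state $p=T_aC^*r$. For $b\in Q_{ad}$ write $h=b-a$ and $w=u_b-u_a$. Subtracting the two state equations gives

$$w=T_a\big(\nabla\cdot(h\nabla u_b)\big). \tag{3.1}$$

By Lemma 1.1,

$$\|\nabla u_a\|\le U,\qquad\|\nabla w\|\le L\|h\|_2,\qquad\|\nabla p\|\le\gamma\|r\|_Z/\mu_0. \tag{3.2}$$

For $h\in Q$ and $y\in V$ define

$$\ell(h)=\beta N(a,h)-\int_\Omega h\,\nabla u_a\cdot\nabla p\,dx,$$

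$$\Phi(h,y,p)=\|Cy\|_Z^2+\beta N(h)-2\int_\Omega h\,\nabla y\cdot\nabla p\,dx.$$

Whenever $\|\nabla y\|\le L\|h\|_2$, the bound on $p$ in (3.2) yields

$$\Phi(h,y,p)\ge\|Cy\|_Z^2+\beta N(h)-2K\|r\|_Z\|h\|_2^2. \tag{3.3}$$

We call $a$ *stationary* for $z$ if $\ell(b-a)\ge0$ for all $b\in Q_{ad}$.

**LEMMA 3.1.** *For all $a,b\in Q_{ad}$ and $z\in Z$,*

$$J(b,z)-J(a,z)=2\ell(h)+\Phi(h,w,p). \tag{3.4}$$

*Every $a\in Q(z)$ is stationary for $z$. If $a$ is stationary for $z$ and $b\in Q(z')$, then*

$$\Phi(h,w,p)\le2(Cw,z'-z)_Z. \tag{3.5}$$

*Proof.* Expanding the squares gives

$$J(b,z)-J(a,z)=\|Cw\|_Z^2+2(r,Cw)_Z+2\beta N(a,h)+\beta N(h).$$

By the definition of $p$ and (3.1),

$$(r,Cw)_Z=\int_\Omega a\,\nabla p\cdot\nabla w\,dx=-\int_\Omega h\,\nabla(u_a+w)\cdot\nabla p\,dx.$$

This proves (3.4). If $a\in Q(z)$, apply (3.4) with $a+th$ in place of $b$, where $0<t\le1$. By (3.2) we get $0\le2t\ell(h)+O(t^2)$, so $a$ is stationary. Finally, for stationary $a$ and any $b\in Q_{ad}$, $z'\in Z$,

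$$\Phi(h,w,p)\le J(b,z)-J(a,z)=J(b,z')-J(a,z')+2(Cw,z'-z)_Z. \tag{3.6}$$

When $b\in Q(z')$, this implies (3.5). ∎

For any $h\in Q$, replacing $u_b$ by $u_a$ in (3.1) defines the linearized state $v=T_a(\nabla\cdot(h\nabla u_a))$. It also satisfies $\|\nabla v\|\le L\|h\|_2$. For $\delta>0$ let

$$Q_\delta(z)=\{a\in Q(z):2\Phi(h,v,p)\ge\delta\|h\|_2^2\ \text{ for all }h\in Q\}.$$

This is the set so denoted in [11], because $2\Phi(h,v,p)$ is the Hessian $D^2J(a)(h,h)$: take $\varphi=p$ in [11, (3.15)] and substitute in [11, (3.11)]. This identification serves only to match hypotheses.

**LEMMA 3.2.** *Given $z_0\in Z$ and $\delta>0$, there is $\rho>0$ with the following property. Let $a_0\in Q_\delta(z_0)$, $\|z-z_0\|_Z<\rho$, and $z'\in Z$. If $a\in Q(z)$ and $b\in Q(z')$ lie in the open $\rho$-ball of $Q$ about $a_0$, then*

$$\|b-a\|_2\le8\gamma L\delta^{-1}\|z'-z\|_Z.$$

*Proof.* Let $p_0$ be the adjoint state of $(a_0,z_0)$, and let $v_0$ be the linearized state at $a_0$ in the direction $h=b-a$. Both $u_a$ and $u_b$ are within $L\rho$ of $u_{a_0}$ in $V$. Hence (1.3) gives

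$$\mu_0\|\nabla(w-v_0)\|\le2\kappa_1L\rho\|h\|_2,\qquad
\mu_0\|\nabla(p-p_0)\|\le\big(\gamma^2L+\gamma+\kappa_1\|\nabla p_0\|\big)\rho.$$

Also $\|\nabla w\|,\|\nabla v_0\|\le L\|h\|_2$ and $\mu_0\|\nabla p_0\|\le\gamma(\gamma U+\|z_0\|_Z)$. Comparing term by term, we obtain

$$|\Phi(h,w,p)-\Phi(h,v_0,p_0)|\le c\rho\|h\|_2^2,$$

where $c$ depends only on $\mu_0,\kappa_1,\gamma,U$, and $\|z_0\|_Z$. Choose $\rho$ with $c\rho\le\delta/4$. Then (3.5) gives

$$\tfrac{\delta}{4}\|h\|_2^2\le\Phi(h,w,p)\le2\gamma L\|h\|_2\|z'-z\|_Z.\qquad∎$$

**THEOREM 3.3.** *Assume* (S1) *or* (S2), *and let $z_0\in Z$.*

(i) *The set $Q_\delta(z_0)$ is finite for every $\delta>0$.*

(ii) *Suppose that each element of $Q(z_0)$ belongs to some $Q_\delta(z_0)$. Then $Q(z_0)$ is finite. Moreover, there are $\varepsilon,c>0$ such that, whenever $\|z-z_0\|_Z<\varepsilon$, the set $Q(z)$ has no more elements than $Q(z_0)$ and each $a\in Q(z)$ satisfies*

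$$\|a-a_0\|_2\le c\|z-z_0\|_Z\qquad\text{for some }a_0\in Q(z_0). \tag{3.7}$$

*Proof.* By Lemma 3.2 with $z=z'=z_0$, the $\rho$-ball about a point of $Q_\delta(z_0)$ contains no other point of $Q(z_0)$. Since $Q(z_0)$ is compact, (i) follows.

In case (ii), $Q(z_0)$ is compact and discrete. It is therefore finite, and one pair $\delta,\rho$ serves for all its points. By Theorem 2.2 there is $\varepsilon\in(0,\rho]$ such that the $\rho$-balls about these points cover $Q(z)$ whenever $\|z-z_0\|_Z<\varepsilon$. Lemma 3.2 with $z'=z$ shows that each ball contains at most one point of $Q(z)$. With $z'=z_0$ and $b=a_0$ it gives (3.7). ∎

The sufficient condition of [11] at an estimator $a$ is the following.

(D) There is $c_0>0$ such that $c_0^2\|h\|_2^2\le\|Cv\|_Z^2+N(h)$ for all $h\in Q$, and $\min(\beta,1)\,c_0^2>2K\|r\|_Z$. Under (S2) one may instead require $\beta>2K\|r\|_Z$.

**COROLLARY 3.4.** *Assume* (S1) *or* (S2). *If* (D) *holds at every point of $Q(z_0)$, then the conclusions of Theorem* 3.3(ii) *hold.*

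*Proof.* Take $y=v$ in (3.3). ∎

For $\|z-z_0\|_Z<\varepsilon$, the right side of (3.7) is at most a constant times $\|z-z_0\|_{Z_0}^{1/2}$. We have thus proved [11, Theorems 3.19, 3.28, 3.30, and Corollary 3.31].

*Remark* 3.5. Condition (D) is printed in [11] with $\min(\beta,1)\,c_0$, but the proof of [11, Proposition 3.15] uses $\min(\beta,1)\,c_0^2$, as we do. That proposition needs the square. Under (S1), take $Z=V$, $C$ the identity, $f\ne0$, $a=h\equiv\mu_0$, and $z=2u_a$. Then $\Phi(h,v,p)=-\|\nabla u_a\|^2<0$. Yet if $f$ is replaced by $tf$ with $t$ small, $c_0$ may be taken proportional to $t$ while $K\|r\|_Z$ is proportional to $t^2$, so the printed inequality holds.

## 4. UNIQUENESS AND THE OPTIMALITY SYSTEM

Under (S2), inequality (3.3) controls the remainder in (3.4) on all of $Q_{ad}$, and no localization is needed.

**THEOREM 4.1.** *Assume* (S2). *Let $a$ be stationary for $z$, for instance $a\in Q(z)$, and let $z'\in Z$. Put $\theta=\beta-2K\|r\|_Z$ and $\sigma=\theta-K\gamma U$.*

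(i) *If $\theta>0$, then every $b\in Q(z')$ satisfies $\|b-a\|_2\le\theta^{-1/2}\|z'-z\|_Z$. In particular, $Q(z)=\{a\}$.*

(ii) *If $\sigma>0$, then every $b$ stationary for $z'$ satisfies $\|b-a\|_2\le2\gamma L\sigma^{-1}\|z'-z\|_Z$. In particular, $a$ is the only stationary point for $z$.*

*Proof.* Write $\zeta=z'-z$. In case (i), (3.3) and (3.5) give

$$\|Cw\|_Z^2+\theta\|h\|_2^2\le2(Cw,\zeta)_Z\le\|Cw\|_Z^2+\|\zeta\|_Z^2.$$

This is the estimate. Since $Q(z)$ is nonempty, the case $z'=z$ shows that $Q(z)=\{a\}$.

In case (ii), let $p'$ be the adjoint state of $(b,z')$. Identity (3.4) at $b$ gives $J(a,z')-J(b,z')\ge\Phi(-h,-w,p')=\Phi(h,w,p')$. Hence, by (3.6),

$$\Phi(h,w,p)+\Phi(h,w,p')\le2\gamma L\|h\|_2\|\zeta\|_Z. \tag{4.1}$$

Let $\psi=T_{\mu_0}f$. Every state $u$ satisfies $\|\nabla u\|^2\le\langle f,u\rangle/\mu_0=\int_\Omega\nabla\psi\cdot\nabla u\,dx$, and so $\|\nabla(u-\psi/2)\|\le U/2$. Therefore $\|\nabla w\|\le\min(U,L\|h\|_2)$. The residual of $(b,z')$ is $r+Cw-\zeta$, so

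$$\Big|\int_\Omega h\,\nabla w\cdot\nabla p'\,dx\Big|\le K(\|r\|_Z+\gamma U)\|h\|_2^2+\gamma L\|h\|_2\|\zeta\|_Z.$$

Inserting this and (3.3) in (4.1) gives $2\sigma\|h\|_2^2\le4\gamma L\|h\|_2\|\zeta\|_Z$. ∎

Since $\|r\|_Z\le\gamma U+\|z\|_Z$, both hypotheses hold uniformly on any bounded set of data once $\beta$ is large enough.

It remains to consider the optimality system with zero multiplier [11, (4.1)–(4.3)]. Its set of admissible solutions is

$$Q_s(z)=\{a\in Q_{ad}:\ell(h)=0\ \text{ for all }h\in Q\}.$$

**THEOREM 4.2.** *Assume* (S2).

(i) *The map $z\mapsto Q_s(z)$ is upper semicontinuous on $B$ for the norm topology of $Q$.*

(ii) *Every $a\in Q_s(z)$ satisfies $\beta\le K\|r\|_Z$.*

*Proof.* For $a\in Q_s(z)$, the equation $\ell(a)=0$ reads

$$\beta\|a\|_2^2=(r,Cu_a)_Z. \tag{4.2}$$

The left side is at least $\beta\mu_0^2/\kappa_1^2$, and the right side is at most $\gamma U\|r\|_Z$. This proves (ii).

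For (i), let $z_k\rightharpoonup z$ and $a_k\in Q_s(z_k)$, with residuals $r_k$ and adjoint states $p_k$. By (4.2), $\{a_k\}$ is bounded in $Q$. Along a subsequence it converges to some $a\in Q_{ad}$, weakly in $Q$ and uniformly. Lemma 1.1 gives $u_{a_k}\to u_a$ and $p_k-T_aC^*r_k\to0$ in $V$. Thus $r_k\rightharpoonup r$ and $p_k\rightharpoonup p$. The equations $\ell(h)=0$ pass to the limit, so $a\in Q_s(z)$. Now (4.2) shows that $\|a_k\|_2\to\|a\|_2$, so $a_k\to a$ in norm. Upper semicontinuity follows as in Theorem 2.2. ∎

*Remark* 4.3. Part (i) contains [11, Theorem 4.6]. The uniqueness and Lipschitz statements [11, Theorem 4.7 and Corollary 4.8] take $Z=L^2$, with $\gamma$ the Poincaré constant. They assume that an element of $Q_s(z)$ satisfies

$$K\big(2\|r\|_Z+\gamma\|f\|_{-1}\big)<\beta. \tag{F}$$

By part (ii) no element does. Those two statements are therefore true, but vacuous.

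Theorem 4.1 supplies the intended conclusions by allowing the constraints to be active. At any stationary point, (F) implies $\theta>0$, and hence uniqueness and Lipschitz dependence of the optimal estimator. The condition $\sigma>0$, which gives the same for stationary points, is (F) with $\gamma\|f\|_{-1}$ replaced by $\gamma\|f\|_{-1}/\mu_0$. This factor $1/\mu_0$ also arises in deriving [11, (4.8)] but is omitted there.
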